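# The Optimizer Sets the Rank: An Extreme-Point Law for Gradients in Low-Rank and Spectral Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient training methods such as GaLore and AdaRankGrad rest on the expectation that layer gradients lose rank as training converges. We determine which limiting directions the gradient can have. Consider steepest descent in a semialgebraic norm, with small decreasing steps and an arbitrarily small random perturbation of each update. We prove that at every nondegenerate local minimum of every smooth loss, the normalized gradient almost surely approaches the extreme points of the dual unit ball. If the minimizers form a $k$-dimensional family and the Polyak–Łojasiewicz inequality holds, it approaches the faces of dimension at most $k$. No smaller closed set has this property. Consequently, at a nondegenerate minimum, spectral descent (the direction used by Muon) makes the gradient rank one. Projection onto the top $r$ singular directions does the opposite: it equalizes all singular values from the $r$th to the last, and for $r=1$ it drives the stable rank to its maximum. Gradient descent obeys no rank law at all. We also prove a finite-time bound that holds for every norm.

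## 1 Introduction

Optimizer states account for much of the memory used to train a large model. GaLore [1] reduces this cost by projecting each layer's gradient onto its leading singular directions. AdaRankGrad [2] lets the number of directions shrink during training. Its justification is the assertion that the gradient becomes asymptotically rank one [2, Lemma 1].

Another family of methods relies on the opposite property. Spectral descent [3] and Muon [4] replace the gradient by its polar factor. Their predicted advantage over gradient descent is largest when the gradient has many comparable singular values [5].

Both families therefore depend on the same question: *what happens to the spectrum of the gradient as training converges?* The results on this question in [1, 2, 5] concern particular models trained by ordinary gradient descent. A method that truncates or orthogonalizes the gradient follows a different trajectory, and so changes the gradients that it will later see.

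**Approach and results.** We show that this feedback produces a law that does not depend on the architecture or the data. Each of these updates is steepest descent for some norm, and the gradient is driven to the extreme points of the dual unit ball (Theorem 2). The Hessian may couple the entries of all layers arbitrarily, and may have any condition number. Table 1 lists the consequences. Truncation and orthogonalization each remove the spectral structure that they are designed to exploit.

The law extends to non-isolated minimizers, and a converse shows that it is exact. Theorem 3 gives a finite-time version. The results concern the final phase of training, and Section 4 states their limits.

**Table 1.** Limiting gradients for an $m\times n$ layer, $m\ge n$, under Algorithm 1.

| Update | Nondegenerate minimum | Hessian kernel of dimension $k$ |
|---|---|---|
| Gradient descent | no restriction | no restriction |
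| Spectral descent | rank one | rank $j$ with $j(j+1)/2\le k+1$ |
| Rank-$r$ projection | $\sigma_r=\dots=\sigma_n$ | $j$ singular values are $\ge\sigma_r$, with $(m-j)(n-j)\le k$ |
| Sign descent | one nonzero entry | at most $k+1$ nonzero entries |
| Greedy coordinate descent | entries of equal magnitude | at most $k$ entries below the largest magnitude |

## 2 Related Work and Background

**Gradient spectra.** The analyses in [1, 2] use a linear recursion for the gradient, which we revisit in Section 3.1. Davis and Drusvyatskiy [5] prove that gradient descent passes through a long phase of high-rank gradients in spiked random-feature models. Thomas [6] finds empirically that there is no spectral gap at GaLore's cutoff. He also observes this in models trained by Adam, so we do not claim to explain it. The spectrum of the *weights* under orthogonalized updates has been studied in structured models [7, 8].

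**Asymptotic directions.** The study of limiting gradient directions goes back to Akaike [9]. Small-step gradient descent generically aligns with the slowest Hessian direction; see [10]. For homogeneous gradient flows, Bungert and Burger [11] and Hynd and Lindgren [12] show that a Rayleigh quotient is monotone, and relate asymptotic profiles to nonlinear eigenvectors. These are the closest earlier results, and our potential functions are adapted from theirs. The eigenvector condition alone does not restrict rank. For spectral descent on an isotropic quadratic, partial isometries of every rank satisfy it. Sign and greedy flows are studied in [13], and the stability of directions at large step sizes in [14]. To our knowledge, the selection of extreme points has not been proved before.

**Avoidance of unstable points.** Using noise to exclude unstable limits is classical [15]. The nonsmooth results in [16, 17] assume an active manifold, and avoidance can fail for general nonsmooth functions [18]. We need a statement for every Hessian, so we argue through the length of the trajectory instead. One step smooths a potential, in the spirit of [19]. The count of face dimensions for the nuclear norm is the one used by Pataki [20].

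**Steepest descent.** Weights lie in $\mathbb R^d$, and $|\cdot|$ is the Euclidean (Frobenius) norm. Let $N$ be a norm on gradients, with unit ball $B$. Updates are measured in the dual norm $\|U\|=\max_{Q\in B}\langle Q,U\rangle$. A nonzero $U$ is *steepest* for $G$ if $\langle U,G\rangle=\|U\|N(G)$. We call $N$ semialgebraic if $B$ is a semialgebraic set.

For $G\in\mathbb R^{m\times n}$ with $m\ge n\ge2$, write $\sigma_1\ge\dots\ge\sigma_n$ for its singular values and $T_r(G)$ for its rank-$r$ truncated SVD. Our two main examples are
$$
\begin{aligned}
&\text{spectral descent:} && N(G)=\textstyle\sum_i\sigma_i, && U=N(G)\operatorname{polar}(G),\\
&\text{rank-}r\text{ projection:} && N(G)=\big(\textstyle\sum_{i\le r}\sigma_i^2\big)^{1/2}, && U=T_r(G).
\end{aligned}
$$
The second is GaLore with a plain gradient step. Sign descent and greedy coordinate descent correspond to $N=\ell_1$ and $N=\ell_\infty$. All four norms are semialgebraic.

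## 3 Method and Main Results

### 3.1 Theoretical Motivation: Gradient Descent Has No Rank-One Law

The rank-one assertion of [2] is derived from the recursion
$$
G_{t+1}=G_t-\eta S(G_t),\qquad S(X)=\sum_i B_iXC_i,
$$
with positive semidefinite $B_i,C_i$. A linear layer with whitened inputs already contradicts it, since then $G_t=(1-\eta)^tG_0$. The failure is not caused by repeated eigenvalues.

**Lemma 1 (Asymptotically full rank).** *For every $n\ge2$ there is an operator $S$ of this form on $\mathbb R^{n\times n}$, with a simple positive least eigenvalue, such that $G_t/|G_t|\to\pm I/\sqrt n$ whenever $0<\eta<1/\lambda_{\max}(S)$ and $\operatorname{tr}G_0\ne0$.*

The argument in [2] bounds the spectral norm of the slowest component from below by its Frobenius norm. That step is valid only if the component already has rank one. A general rank law must therefore come from the update rule.

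### 3.2 Perturbed Steepest Descent

Let $(\mathcal F_t)$ be a filtration, and write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

> **Algorithm 1 (Perturbed steepest descent).**
>
> **Input:** a norm $N$, a point $W_0$, step sizes $\eta_t$, a noise level $\nu>0$, and a constant $K\ge1$.
>
> For $t=0,1,\dots$, let $G_t=\nabla f(W_t)$ and do the following.
>
> 1. Choose any $\mathcal F_t$-measurable $U_t$ with
> $$K^{-1}|G_t|\le|U_t|\le K|G_t|,\qquad \langle U_t,G_t\rangle\ge(1-K\eta_t)\|U_t\|N(G_t).\tag{1}$$
> 2. Draw an $\mathcal F_{t+1}$-measurable $\xi_t$ with $|\xi_t|\le1$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t\xi_t^\top\succeq I/(Kd)$.
> 3. Set $W_{t+1}=W_t-\eta_t\big(U_t+\nu|U_t|\xi_t\big)$.

The perturbation is a relative error in the update, like that of dithered rounding, and $\nu$ may be arbitrarily small. Some randomness is necessary. For $f=\frac12|W|^2$, unperturbed spectral descent started at an orthogonal matrix keeps its gradient proportional to that matrix.

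Condition (1) also covers inexact updates. If $U_t$ is steepest for an estimate $\widehat G_t$, then
$$
\langle U_t,G_t\rangle\ge\|U_t\|\big(N(G_t)-2N(\widehat G_t-G_t)\big).
$$
So relative errors of order $O(\eta_t)$ in the gradient are allowed, as are such errors in $U_t$. Consecutive gradients differ by a relative amount $O(\eta_t)$. Hence, for small steps, (1) includes orthogonalizing a momentum average with a fixed coefficient. It also includes refreshing GaLore's subspace with a fixed period.

**Assumption 1.** On a closed ball centered at $W^*$, the loss $f$ has a Lipschitz Hessian of operator norm at most $L$, and
$$
f\ge f(W^*)=0,\qquad |\nabla f|^2\ge2\mu f
$$
for some $\mu>0$. We write $k=\dim\ker\nabla^2f(W^*)$ and assume $k<d$.

The value $f(W^*)=0$ is only a normalization. Every nondegenerate local minimum of a smooth loss satisfies the assumption with $k=0$. So does a $k$-dimensional manifold of minimizers whose Hessian is nondegenerate in the normal directions, with that value of $k$.

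### 3.3 The Extreme-Point Law

**Definition 1 (Skeleton).** For $Y\in B$, let $F(Y)$ be the subspace of directions $D$ such that $Y\pm\varepsilon D\in B$ for some $\varepsilon>0$. Put
$$
\mathcal S_k=\{Y\in B:\dim F(Y)\le k\},\qquad \Delta_k(G)=\operatorname{dist}\big(G/N(G),\mathcal S_k\big).
$$
Thus $\mathcal S_k$ is the union of the faces of dimension at most $k$, and $\mathcal S_0$ is the set of extreme points.

**Theorem 2 (Extreme-point law).** *Let $N$ be semialgebraic, and run Algorithm 1 with $\eta_t=\eta(t+1)^{-\gamma}$, where $0<\gamma\le1/2$.*

*(a) Under Assumption 1 there are $c>0$ and a neighborhood $\mathcal N$ of $W^*$ with the following property. For all $\eta,\nu\in(0,c]$ and every $W_0\in\mathcal N$ with $G_0\neq0$,*
$$
\Delta_k(G_t)\longrightarrow0\quad\text{almost surely.}
$$

*(b) Conversely, let $k<d$, $Y\in\mathcal S_k$ and $\delta>0$. There are a convex quadratic loss whose Hessian has a $k$-dimensional kernel, and a nonempty open set of initial points, such that for all sufficiently small $\eta,\nu>0$,*
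$$
\limsup_{t\to\infty}\operatorname{dist}\big(G_t/N(G_t),\{Y,-Y\}\big)\le\delta\quad\text{almost surely.}
$$

The next result needs no regularity of the norm.

**Theorem 3 (Finite-time law).** *Let $N$ be any norm, let Assumption 1 hold, and let $\eta_t=\eta$. There are $c,C>0$ and a neighborhood $\mathcal N$ of $W^*$ such that, for all $\eta,\nu\in(0,c]$, all $W_0\in\mathcal N$ with $G_0\ne0$, and all $T\ge1$,*
$$
\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\,\Delta_k(G_t)\le\frac{C\sqrt\eta}{\nu}\Big(1+\frac1{\eta^2T}\Big).
$$
*Here $t_0=O(\eta^{-1}\log(1/\eta))$ for a fixed problem, and $t_0=0$ for a quadratic loss. The constants $C$ and $1/c$ are polynomially bounded in $d,K,L,1/\mu$ and the equivalence constants between $N$ and $|\cdot|$.*

Both proofs compare two estimates of the length of the remaining trajectory. Near a minimizer, steepest descent is almost a shortest path in its own norm, with an average relative excess of order $\eta$. If the normalized gradient is the midpoint of a chord of $B$, however, the distance to the minimizer has an approximate kink. At a kink, centered noise increases the expected distance to first order, by a relative amount of order $\nu\sqrt\eta$ times the length of the chord. The chord must therefore be short. All proofs are in Appendix A.

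### 3.4 Consequences for Gradient Rank

**Corollary 4 (Limiting spectra).** *In the setting of Theorem 2(a), let $W\in\mathbb R^{m\times n}$. The following statements hold almost surely.*

*(a) Under spectral descent, $\sigma_j(G_t)/\sigma_1(G_t)\to0$ whenever $j(j+1)/2>k+1$. In particular, if $k=0$, the gradient is asymptotically rank one.*

*(b) Under rank-$r$ projection, let $j$ be the least nonnegative integer with $(m-j)(n-j)\le k$. Then $(\sigma_r(G_t)-\sigma_j(G_t))_+/\sigma_1(G_t)\to0$. If $k=0$, then $j=n$.*

*(c) Under rank-one projection,*
$$
\liminf_{t\to\infty}\frac{|G_t|^2}{\sigma_1(G_t)^2}\ge\frac{\operatorname{rank}\nabla^2f(W^*)}{m+n}.
$$
*If $k=0$, this ratio tends to $n$.*

Part (a) is the rank-one law sought in [2], for a different optimizer. By part (c), when $k=0$ the leading singular direction eventually retains a fraction $1/n$ of the gradient's energy. A uniformly random direction in $\mathbb R^n$ retains the same fraction on average. This holds even if $G_0$ and $W_0-W^*$ both have rank one. The same perturbation is present in all three parts, so the difference between them is due to the update rule.

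For several layers trained together, take $N^2=\sum_\ell N_\ell^2$. The conclusions of (a) and (b) then hold in each layer, with errors measured relative to the full gradient.

Choosing the rank adaptively does not restore a rank-one limit.

**Corollary 5 (Adaptive rank).** *Let $k=0$, and take the step sizes, perturbation and initial point as in Theorem 2(a). Let $U_t=T_{r_t}(G_t)$.*

*(a) Suppose $r_t$ is the least $r$ with $|G_t-T_r(G_t)|^2\le\eta_{\rm th}|G_t|^2$, where $0<\eta_{\rm th}<1-1/n$. This is AdaRankGrad's rank rule, applied at every step. Almost surely $r_t\ge2$ infinitely often, so the gradient is not asymptotically rank one. Almost surely on the event that $r_t$ is eventually constant,*
$$
\liminf_{t\to\infty}\sigma_n(G_t)^2/|G_t|^2\ge\eta_{\rm th}/n.
$$

*(b) Fix $a>0$. Suppose $r_t$ counts the singular values of $G_t$ above the threshold $\lambda_t>0$ defined by $\sum_i(\sigma_i^2/\lambda_t^2-1)_+=a$. Then almost surely*
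$$
\liminf_{t\to\infty}\sigma_n(G_t)/\sigma_1(G_t)\ge(1+a)^{-1/2}.
$$

## 4 Discussion

The possible limiting directions of the gradient are determined by the optimizer's norm and the dimension of the set of minimizers. A spectrum measured under one optimizer therefore need not predict the spectrum under another. In particular, low-rank gradients observed in full-rank training do not justify shrinking the rank of a projected method.

The results have four limits.

- They describe convergence to a finite minimizer. They say nothing about early training, and do not conflict with the high ranks observed in [5].
- The step length must be proportional to the gradient norm, and gradient errors must be small relative to the gradient. Adam, and Muon at its noise floor, are not covered.
- When $k$ is close to $d$, the restriction on the spectrum can be weak. Theorem 2(b) shows that this is unavoidable.
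- We do not determine the limiting spectrum when AdaRankGrad's rank keeps changing, and we do not analyze its convergence-triggered refresh schedule.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\mathcal P$ consist of the $n$ coordinate projections and the projection onto the all-ones vector. Put
$$
S(X)=X+\sum_{P\in\mathcal P}\big(PX(I-P)+(I-P)XP\big).
$$
This operator is self-adjoint and has the required form. Moreover,
$$
\langle X,S(X)\rangle=|X|^2+\sum_{P\in\mathcal P}|PX-XP|^2.
$$
Only multiples of $I$ commute with every $P\in\mathcal P$. So the least eigenvalue is $1$, and its eigenspace is spanned by $I$. Expanding $G_0$ in eigenvectors of $S$ gives the claim. ∎

### A.2 Preliminaries

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the parameters listed in Theorem 3. In this subsection and in A.5, the dependence is polynomial. The step sizes are nonincreasing, and $\eta_0,\nu\le c$. Write $\tau_{s,t}=\sum_{j=s}^{t-1}\eta_j$.

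**Lemma 6 (Convergence).** *There is a neighborhood $\mathcal N$ of $W^*$ that the iterates never leave. If $W_0\in\mathcal N$ and $G_0\ne0$, then every $G_t$ is nonzero, $W_t$ converges to a zero $W_\infty$ of $f$, and for $t\ge s$,*
$$
|G_t|\le Ce^{-c\tau_{s,t}}|G_s|,\qquad \sum_{j\ge s}\eta_j|G_j|\le C|G_s|,\qquad |W_s-W_\infty|\le C|G_s|.\tag{2}
$$

*Proof.* Shrink the ball of Assumption 1 so that the Hessian has rank at least $d-k$ throughout, and let $2R_0$ be its radius. Suppose $|W-W^*|<R_0$. Then $W-\nabla f(W)/L$ lies in the ball, and nonnegativity of $f$ there gives $|\nabla f(W)|^2\le2Lf(W)$. Hence $|\nabla f(W)|^2\asymp f(W)$.

By (1), a step from such a point has length at most $C\eta_t|G_t|$, and
$$
f(W_{t+1})\le f(W_t)-\eta_t(c-C\nu-C\eta_t)|G_t|^2\le(1-c\eta_t)f(W_t).
$$
So $|W_t-W^*|+C_1\sqrt{f(W_t)}$ is nonincreasing for a large constant $C_1$. Let $\mathcal N$ be the set where this function is less than $R_0$. The bounds (2) follow by iteration and summation. Finally, $|G_{t+1}|\ge(1-C\eta_t)|G_t|>0$. ∎

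**Linearization.** Let $H_t$ be the Hessian at a zero of $f$ nearest to $W_t$, chosen measurably, and let $H_\infty=\nabla^2f(W_\infty)$. By (2), this zero is within $C|G_t|$ of $W_t$. Each of these matrices is positive semidefinite, with a kernel of dimension at most $k$. Its nonzero eigenvalues lie in $[\mu,L]$, as one sees by applying $|\nabla f|^2\ge2\mu f$ along an eigenvector.

We fix a matrix $H$ and a deterministic time $t_0$ with the following property. For $t\ge t_0$, the Hessian is within $\eta_t$ of $H$ on the segments joining $W_t$ to $W_{t+1}$ and to $W_\infty$. By (2) and the Lipschitz assumption, we may make these choices:

- For Theorem 2, take $H=H_\infty$ and $t_0$ large.
- For Theorem 3, take $H=H_{t_0}$ with $t_0=O(\eta^{-1}\log(1/\eta))$, or with $t_0=0$ if $f$ is quadratic.

From now on, all times are at least $t_0$. Let $E$ be the range of $H$, let $\Pi$ be the orthogonal projection onto $E$, and let $H^{-1/2}$ denote the pseudoinverse of $H^{1/2}$. Since $G_t=H(W_t-W_\infty)+O(\eta_t|G_t|)$, we have
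$$
|G_t-\Pi G_t|\le C\eta_t|G_t|.\tag{3}
$$
On $E$ define a norm, its unit ball and its dual norm by
$$
\varphi(x)=N(H^{1/2}x),\qquad \mathcal K=\{x\in E:\varphi(x)\le1\},\qquad \psi(x)=\max_{q\in\mathcal K}\langle q,x\rangle.
$$
Represent the gradient by
$$
x_t=H^{-1/2}G_t,\qquad \theta_t=x_t/|x_t|,\qquad y_t=x_t/\varphi(x_t).
$$
Represent the length, direction and noise of a step by
$$
\ell_t=\eta_t\|U_t\|,\qquad z_t=H^{1/2}U_t/\|U_t\|,\qquad \zeta_t=-\eta_t\nu|U_t|H^{1/2}\xi_t.
$$
Then $|x_t|\asymp|G_t|$, $\ell_t\asymp\eta_t|x_t|$, $|\zeta_t|\le C\nu\eta_t|x_t|$ and $|y_t|=1/\varphi(\theta_t)$. By (1) and (3),
$$
\psi(z_t)\le1,\qquad \langle z_t,\theta_t\rangle=\varphi(\theta_t)+O(\eta_t).\tag{4}
$$
The iteration becomes
$$
x_{t+1}=x_t-\ell_tz_t+\zeta_t+O(\eta_t^2|x_t|),\tag{5}
$$
and therefore
$$
|x_{t+1}|=|x_t|-\ell_t\varphi(\theta_t)+\langle\theta_t,\zeta_t\rangle+O(\eta_t^2|x_t|).\tag{6}
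$$

Let $\Lambda_s=\sum_{t\ge s}\ell_t$ be the remaining length. Sum (5) over $t\ge s$, and use $x_t\to0$, (2) and $\psi(z_t)\le1$. On every sample path we obtain
$$
\Lambda_s\ge\langle q,x_s\rangle+\sum_{t\ge s}\langle q,\zeta_t\rangle-C\eta_s|x_s|\qquad\text{for all }q\in\mathcal K.\tag{7}
$$

**Lemma 7 (A chord through the gradient).** *Let $e_s$ be a longest vector with $y_s\pm e_s\in\mathcal K$, chosen measurably and with $\langle e_s,\theta_s\rangle\ge0$. Then $\Delta_k(G_s)\le C|e_s|+C\eta_s$.*

*Proof.* By the theorems of Minkowski and Carathéodory, $y_s$ is a convex combination $\sum_{i=0}^d\lambda_iq_i$ of extreme points of $\mathcal K$, with $\lambda_0\ge1/(d+1)$. Both points $y_s\pm\lambda_0(q_0-y_s)$ are convex combinations of $y_s$ and the $q_i$. Hence $|q_0-y_s|\le(d+1)|e_s|$.

The point $Y=H^{1/2}q_0$ is extreme in $B\cap E$. Thus $F(Y)\cap E=\{0\}$, which gives $Y\in\mathcal S_k$. By (3), $H^{1/2}y_s$ is within $C\eta_s$ of $G_s/N(G_s)$. ∎

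**Lemma 8 (Anti-concentration).** *Let $M$ be a sum of martingale differences bounded in absolute value by constants $b_t$, with $\sum b_t^2\le b^2$. If $\mathbb EM^2\ge ab^2$ with $a>0$, then*
$$
\mathbb E|M|\ge c_ab,\qquad \mathbb P(M\ge c_ab)\ge c_a,
$$
*where $1/c_a$ is polynomially bounded in $1/a$.*

*Proof.* Azuma's inequality gives $\mathbb EM^4\le16b^4$. The first claim follows from Hölder's inequality $\mathbb EM^2\le(\mathbb E|M|)^{2/3}(\mathbb EM^4)^{1/3}$. Since $\mathbb EM_+=\frac12\mathbb E|M|$, the second follows from the Paley–Zygmund inequality for $M_+$. ∎

### A.3 Proof of Theorem 2(a)

**Step 1: A smooth potential.** Choose a constant $R$ with $|q|\le R/2$ on $\mathcal K$. For a unit vector $\theta\in E$, put $y=\theta/\varphi(\theta)$, and let $p$ be the Euclidean projection of $R\theta$ onto $\mathcal K$. Define
$$
\rho(\theta)=R-|R\theta-p|,\qquad g(\theta)=\langle\theta,p-y\rangle.
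$$
The projection inequality $\langle R\theta-p,y-p\rangle\le0$ reads $|p-y|^2\le(R-|y|)g$. Also $R-\langle\theta,p\rangle\le|R\theta-p|\le|R\theta-y|$. Hence
$$
|p-y|^2\le Rg,\qquad |y|\le\rho\le|y|+g.\tag{8}
$$

Let $P_\theta$ be the orthogonal projection onto $\theta^\perp$. Since $R\theta$ is at distance at least $R/2$ from $\mathcal K$, the function $\rho$ has a Lipschitz gradient on the sphere, namely
$$
\operatorname{grad}\rho=\frac{R}{|R\theta-p|}P_\theta p.
$$
As $P_\theta y=0$, (8) gives $|\operatorname{grad}\rho|\le C\sqrt g$.

Write $\rho_t,g_t,p_t$ for the values at $\theta_t$. By (4),
$$
-\langle P_{\theta_t}p_t,z_t\rangle\ge-1+(|y_t|+g_t)\varphi(\theta_t)-C\eta_t=\varphi(\theta_t)g_t-C\eta_t.
$$
By (5), $\theta_{t+1}=\theta_t+P_{\theta_t}(\zeta_t-\ell_tz_t)/|x_t|+O(\eta_t^2)$. Taylor expansion now gives
$$
\rho_{t+1}-\rho_t\ge c\eta_tg_t+m_t-C\eta_t^2,\tag{9}
$$
where $m_t=\langle\operatorname{grad}\rho(\theta_t),\zeta_t\rangle/|x_t|$ satisfies $|m_t|\le C\nu\eta_t\sqrt{g_t}$.

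**Step 2: A pathwise inequality.** If $k>0$, the matrix $H=H_\infty$ may depend on the future. We put a bar on a quantity at time $t$ when it is computed with the $\mathcal F_t$-measurable matrix $H_t$ in place of $H$. If $k=0$, the bars can be ignored.

On symmetric matrices with spectrum in $\{0\}\cup[\mu,L]$, the maps $H\mapsto\Pi$ and $H\mapsto H^{\pm1/2}$ are Lipschitz. So is $H\mapsto\mathcal K$ in Hausdorff distance, because $B$ contains a ball around $0$. Projection onto a bounded convex set is $\frac12$-Hölder in that distance. Finally, (2) shows that $H_t-H$ decays faster than any power of $t$.

It follows that barred and unbarred quantities differ by at most $t^{-10}$ after a deterministic time. For $x_t$ and $\zeta_t$, this error is relative to $|G_t|$.

The $\bar m_t$ are martingale differences with $|\bar m_t|\le C\eta_t\sqrt{\bar g_t}$. By Hoeffding's lemma, for every $\lambda>0$,
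$$
\exp\Big(-\lambda\sum_{j=s}^{t-1}\bar m_j-C\lambda^2\sum_{j=s}^{t-1}\eta_j^2\bar g_j\Big)
$$
is a supermartingale in $t$. By the maximal inequality, it ever exceeds $s^2$ with probability at most $s^{-2}$. Take $\lambda$ to be a small constant multiple of $1/\eta_s$, and apply the Borel–Cantelli lemma and (9). Almost surely, for all large $s$ and all $t\ge s$,
$$
\rho_t-\rho_s\ge\sum_{j=s}^{t-1}\eta_j(cg_j-C\eta_j)-C\eta_s\log s.\tag{10}
$$

**Step 3: The potential converges faster than $\sqrt{\eta_t}$.** Fix a sample path satisfying (10). In Steps 3 and 4, constants may depend on this path.

We use the Łojasiewicz inequality in the following form [21, 22]. A $C^1$ semialgebraic function $\rho$ on a sphere has a finite set $\mathcal V$ of critical values, and there are $c>0$ and $\beta\in[\frac12,1)$ with
$$
|\operatorname{grad}\rho|\ge c\operatorname{dist}(\rho,\mathcal V)^\beta.
$$
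Thus $g\ge c\operatorname{dist}(\rho,\mathcal V)^{2\beta}$. Choose $\alpha$ with $\frac12<\alpha<\frac1{2\beta}$, and put $\varepsilon_s=\eta_s^\alpha$. For large $s$ and $j\ge s$,
$$
\operatorname{dist}(\rho_j,\mathcal V)\ge\varepsilon_s\quad\Longrightarrow\quad cg_j-C\eta_j\ge c'\eta_s^{2\alpha\beta}>0.
$$
Together with (10), this has two consequences for large $s$.

(i) *After time $s$, the sequence $\rho_t$ cannot cross downward an interval of length $\varepsilon_s$ whose distance from $\mathcal V$ is at least $\varepsilon_s$.* The step entering the interval has size $O(\eta_s)$. By (10), the subsequent steps taken from inside it lower $\rho_t$ by at most $C\eta_s\log s=o(\varepsilon_s)$ in total.

(ii) *Some $t\in[s,2s]$ has $\operatorname{dist}(\rho_t,\mathcal V)<\varepsilon_s$.* Otherwise (10) gives $\rho_{2s}-\rho_s\ge cs\eta_s^{1+2\alpha\beta}-o(1)$. The right side tends to infinity, since $\gamma(1+2\alpha\beta)<1$. But $\rho$ is bounded.

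By (i), $\rho_t$ converges, and by (ii), its limit $v$ lies in $\mathcal V$. Applying (i) to $[v+\varepsilon_s,v+2\varepsilon_s]$ gives $\rho_s\le v+2\varepsilon_s$. Applying (ii), and then (i) to $[v-2\varepsilon_s,v-\varepsilon_s]$, gives $\rho_t\ge v-2\varepsilon_s$ for $t\ge2s$. Using (10) once more, we conclude that
$$
|\rho_s-v|\le C\varepsilon_s,\qquad \sum_{j=s}^{t-1}\eta_jg_j\le C\varepsilon_s(1+\tau_{s,t}).\tag{11}
$$

**Step 4: The remaining length.** By (8) and (11), $\big||y_t|-v\big|\le g_t+C\varepsilon_t$. Group the times $t\ge s$ by the integer part of $\tau_{s,t}$, and use (2) and (11). This gives
$$
\sum_{t\ge s}\eta_t|x_t|\,\big||y_t|-v\big|\le C\varepsilon_s|x_s|.\tag{12}
$$
Multiplying (6) by $|y_t|$ yields
$$
\ell_t=|y_t|\big(|x_t|-|x_{t+1}|\big)+\langle y_t,\zeta_t\rangle+O(\eta_t^2|x_t|).
$$
By (12), we may replace the first factor $|y_t|$ by $v$ when summing. The sum then telescopes:
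$$
\Lambda_s=v|x_s|+\sum_{t\ge s}\langle y_t,\zeta_t\rangle+O(\varepsilon_s|x_s|).
$$
Comparing with (7), we find that for every $q\in\mathcal K$,
$$
\frac1{|x_s|}\sum_{t\ge s}\langle q-y_t,\zeta_t\rangle\le v-\langle q,\theta_s\rangle+C\varepsilon_s.
$$

Let $\bar e_s$ be the chord vector of Lemma 7 for $H_s$, and take $q\in\mathcal K$ within $s^{-10}$ of $\bar y_s+\bar e_s$. Since $\langle\bar e_s,\bar\theta_s\rangle\ge0$, we have $\langle q,\theta_s\rangle\ge|y_s|-O(s^{-10})$. Hence, almost surely, for all large $s$,
$$
M_s:=\frac1{|\bar x_s|}\sum_{t\ge s}\langle\bar y_s+\bar e_s-\bar y_t,\bar\zeta_t\rangle\le\bar g_s+C\varepsilon_s.\tag{13}
$$

**Step 5: Long chords are impossible.** Fix a small $\delta>0$, and define the $\mathcal F_s$-measurable event
$$
A_s=\big\{\Delta_k(G_s)\ge\delta,\ \ \bar g_s\le\sqrt{\eta_s}/\log s\big\}.
$$
In the next two paragraphs, all constants are deterministic.

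Conditionally on $\mathcal F_s$, the variable $M_s$ is a sum of martingale differences. By (2), they are bounded by $b_t=C\nu\eta_te^{-c\tau_{s,t}}$, and $\sum_{t\ge s}b_t^2\le C\nu^2\eta_s$.

Suppose $A_s$ holds and $s$ is large. Lemma 7 gives $|\bar e_s|\ge c\delta$. For a small constant $c'$, during the next $c'\delta/\eta_s$ steps we have
$$
|\bar y_t-\bar y_s|\le|\bar e_s|/2,\qquad |G_t|\ge|G_s|/2,\qquad \eta_t\ge\eta_s/2.
$$
At these times, $\bar y_s+\bar e_s-\bar y_t$ has length at least $c\delta/2$ and lies within $O(s^{-10})$ of the range of $H_t$. The covariance bound on $\xi_t$ therefore gives $\mathbb E_sM_s^2\ge c\delta^3\nu^2\eta_s$. By Lemma 8, there is a constant $c_1>0$, depending also on $\delta$ and $\nu$, such that
$$
\mathbb P\big(M_s\ge c_1\sqrt{\eta_s}\,\big|\,\mathcal F_s\big)\ge c_1\quad\text{on }A_s.
$$

Let $\mathcal E_j=\bigcup_{s\ge j}\big(A_s\cap\{M_s\ge c_1\sqrt{\eta_s}\}\big)$. For large $s\ge j$, we have $\mathbb P(\mathcal E_j\mid\mathcal F_s)\ge c_1\mathbf 1_{A_s}$. By Lévy's zero–one law, the left side tends to $\mathbf 1_{\mathcal E_j}$. So, almost surely, if $A_s$ occurs infinitely often, then every $\mathcal E_j$ occurs. But (13) gives $M_s=o(\sqrt{\eta_s})$ along the times at which $A_s$ occurs. Hence $A_s$ almost surely occurs only finitely often.

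Finally, suppose $\Delta_k(G_t)\ge2\delta$ at a large time $t$. The distance $\Delta_k$ changes by $O(\eta_t)$ per step, so it stays above $\delta$ for the next $c\delta/\eta_t$ steps. By (11), one of these times $s$ has $g_s\le C\varepsilon_t/\delta$. Since $\alpha>1/2$, the event $A_s$ then occurs. Thus $\limsup_t\Delta_k(G_t)\le2\delta$ almost surely. Letting $\delta\to0$ along a sequence completes the proof. ∎

The proof applies equally if the algorithm is started in $\mathcal N$ at a later deterministic time. We also record that $g_t\to0$ almost surely. This follows from (11), because $g$ is uniformly continuous and $|\theta_{t+1}-\theta_t|\le C\eta_t$.

### A.4 Proof of Theorem 2(b)

Since $k<d$, we have $N(Y)=1$, and so $Y\notin F(Y)$. Choose a subspace $E$ of codimension $k$ that contains $Y$ and meets $F(Y)$ only in $0$. Then $Y$ is extreme in $B\cap E$.

The exposed points of a compact convex set are dense in its extreme points [23, Theorem 18.6]. After moving $Y$ slightly and reducing $\delta$, we may therefore assume the following: for some $Z\in E$, the point $Y$ is the unique maximizer of $\langle Z,\cdot\rangle$ on $B\cap E$, with value $1$. By compactness, there is $b\in(0,\frac14)$ such that every $Q\in B\cap E$ with $|\langle Z,Q\rangle|\ge1-3b$ is within $\delta$ of $Y$ or $-Y$.

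For a small $\varepsilon>0$, let $H$ equal $(ZZ^\top+\varepsilon I)^{-1}$ on $E$ and zero on $E^\perp$. Take $f(W)=\frac12\langle W,HW\rangle$. In the notation of Step 1 of A.3, put $Q=H^{1/2}y$ and $u=\langle Z,Q\rangle$. Then
$$
|y|^2=u^2+\varepsilon|Q|^2.\tag{14}
$$

Suppose $g(\theta)=0$ and $\rho(\theta)\ge\frac12$. By (8), $p=y$ and $\rho=|y|$, so $|u|\ge\frac13$ for small $\varepsilon$. Moreover, $\theta$ is an outer normal to $\mathcal K$ at $y$. Equivalently, $uZ+\varepsilon Q$ is an outer normal to $B\cap E$ at $Q$. Testing it against $\operatorname{sign}(u)Y$ gives $|u|-u^2\le C_N\varepsilon$, where $C_N$ depends only on $N$. Thus $\rho\ge|u|\ge1-3C_N\varepsilon$.

Fix $\varepsilon$ small enough that this last bound exceeds $1-b$. Then $g$ is bounded below by a positive constant on the compact set $\{1-2b\le\rho\le1-b\}$. For small $\eta$ and $\nu$, (9) shows that $\rho_t$ increases at every step taken from this set. Also, no step changes $\rho_t$ by more than $b$.

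The initial points with $\rho_0>1-b$ form an open cone, which contains those with $G_0=Y$. From each of them, $\rho_t\ge1-2b$ for all $t$. Since $g_t\to0$, (8) gives $\liminf_t|y_t|\ge1-2b$. By (14), if $\varepsilon$ was chosen small enough, then eventually $|\langle Z,G_t\rangle|/N(G_t)\ge1-3b$. ∎

### A.5 Proof of Theorem 3

Here $H=H_{t_0}$, so all quantities are adapted. Define
$$
\omega_t=\mathbb E_t\psi(x_{t+1})-\psi(x_t)+\ell_t+C_0\eta^2|x_t|,\qquad h_t=\psi(\theta_t)-|y_t|.
$$
The quantity $\omega_t$ measures how much of the step fails to reduce the distance $\psi(x_t)$. By (5), Jensen's inequality and $\psi(z_t)\le1$, we have $\omega_t\ge0$ for a large constant $C_0$. Also $h_t\ge0$, because $y_t\in\mathcal K$.

**Both quantities are small on average.** We have the identity
$$
\psi(\theta_{t+1})-\psi(\theta_t)=\frac{\psi(x_{t+1})-\psi(x_t)-\psi(\theta_t)\big(|x_{t+1}|-|x_t|\big)}{|x_{t+1}|}.
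$$
Replacing the denominator by $|x_t|$ changes the right side by $O(\eta^2)$. Take conditional expectations, and use (6) together with $\varphi(\theta_t)\psi(\theta_t)-1=\varphi(\theta_t)h_t$. This gives
$$
\mathbb E_t\psi(\theta_{t+1})-\psi(\theta_t)\ge\frac{\omega_t}{|x_t|}+c\eta h_t-C\eta^2.
$$
Since $\psi$ is bounded on the sphere, every set $J$ of $T$ consecutive times satisfies
$$
\sum_{t\in J}\mathbb E\Big[\frac{\omega_t}{|x_t|}+\eta h_t\Big]\le C(1+\eta^2T).\tag{15}
$$

**Two estimates of the remaining length.** Summing the definition of $\omega_t$ gives
$$
\mathbb E_s\Lambda_s\le\psi(x_s)+\sum_{t\ge s}\mathbb E_s\omega_t.\tag{16}
$$
For a lower bound, put $M=\sum_{t\ge s}\langle e_s,\zeta_t\rangle$. Apply (7) with $q=y_s\pm e_s$, choosing the better sign on each sample path:
$$
\Lambda_s\ge|y_s||x_s|+\sum_{t\ge s}\langle y_s,\zeta_t\rangle+\big|\langle e_s,x_s\rangle+M\big|-C\eta|x_s|.\tag{17}
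$$

Condition on $\mathcal F_s$. By (2), $M$ satisfies the boundedness hypothesis of Lemma 8 with $b=C\nu\sqrt\eta\,|e_s||x_s|$. During the first $c/\eta$ steps we have $|x_t|\ge|x_s|/2$, so $\mathbb E_sM^2\ge cb^2$. Hence
$$
\mathbb E_s|M|\ge c\nu\sqrt\eta\,|e_s||x_s|.
$$
For a centered variable $M$ and a constant $a$, Jensen's inequality gives $\mathbb E|M|\le\mathbb E|a+M|+|a|\le2\mathbb E|a+M|$. Take expectations in (17), compare with (16), and divide by $|x_s|$. Using (2), we obtain
$$
c\nu\sqrt\eta\,|e_s|\le h_s+C\eta+C\sum_{j\ge0}e^{-c\eta j}\,\mathbb E_s\frac{\omega_{s+j}}{|x_{s+j}|}.
$$

Now average over $s=t_0,\dots,t_0+T-1$, take expectations, and apply (15) for each $j$. The result is
$$
\frac{\nu\sqrt\eta}{T}\sum_s\mathbb E|e_s|\le C\Big(\eta+\frac1{\eta T}\Big).
$$
Lemma 7 completes the proof. ∎

### A.6 Proofs of Corollaries 4 and 5

**Corollary 4.** Singular values are Lipschitz functions of the matrix, so it suffices to describe the points $Y\in\mathcal S_k$.

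For the nuclear norm, let $Y=P\Sigma Q^\top$ be a compact SVD of rank $j$. If $D$ is a small symmetric $j\times j$ matrix with zero trace, then $\Sigma\pm D$ is positive definite and has the same trace as $\Sigma$. Thus $PDQ^\top\in F(Y)$, and $j(j+1)/2-1\le k$. This proves (a).

For rank-$r$ projection, suppose exactly $i$ singular values of $Y$ are at least $\sigma_r(Y)$. In the singular bases of $Y$, a small perturbation of the remaining $(m-i)\times(n-i)$ block leaves the top $r$ singular values unchanged. Hence $(m-i)(n-i)\le k$. So $i\ge j$ and $\sigma_j(Y)\ge\sigma_r(Y)$, which proves (b).

For $r=1$, part (b) shows that the lower limit in (c) is at least $j$. The inequality $(m-j)(n-j)\le k$ implies $j\ge(mn-k)/(m+n)$, and $j=n$ if $k=0$. This proves (c). ∎

The last two rows of Table 1 follow in the same way from the faces of the $\ell_1$ and $\ell_\infty$ balls.

**Corollary 5(a).** Each step satisfies (1) for one of the $n$ projection norms. The proof of Lemma 6 applies with constants common to these norms, so the iterates stay in $\mathcal N$.

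For each pair $(s,r)$, consider the process that follows the adaptive rule until time $s$ and uses rank $r$ afterwards. Give it the same $\xi_t$ and the same rule for breaking ties in the SVD. Corollary 4(b) applies to this process, and it coincides with the original one on the event that $r_t=r$ for all $t\ge s$. There are countably many pairs. So, almost surely, if $r_t$ is eventually equal to $r$, then
$$
\big(\sigma_r(G_t)-\sigma_n(G_t)\big)/|G_t|\to0.
$$
For $r=1$, this gives $\sigma_1^2/|G_t|^2\to1/n$. That is impossible, since $r_t=1$ requires $\sigma_1^2\ge(1-\eta_{\rm th})|G_t|^2$. For $r\ge2$, minimality of $r$ gives
$$
n\sigma_r^2\ge\sum_{i\ge r}\sigma_i^2>\eta_{\rm th}|G_t|^2,
$$
and the stated bound follows.

**Corollary 5(b).** Define
$$
\Phi(Q)=\sum_i\big(\sigma_i(Q)^2-1\big)_+=\max_P\big(|PQ|^2-\operatorname{tr}P\big),
$$
where $P$ ranges over orthogonal projections. This function is convex, and $B=\{\Phi\le a\}$ is the unit ball of a semialgebraic norm with $N(G_t)=\lambda_t$.

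The maximum formula shows that $2U_t/\lambda_t$ is a subgradient of $\Phi$ at $G_t/\lambda_t$. So $U_t$ is an outer normal to $B$ at that point, which means that it is steepest for $G_t$. Theorem 2(a) therefore applies.

An extreme point of $B$ has $\sigma_n\ge1$, since otherwise its last singular component could be changed in either direction without changing $\Phi$. Every point of $B$ has $\sigma_1\le\sqrt{1+a}$. These two bounds give the claim. ∎
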